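# MATRIX-WEIGHTED COVERS FOR LINEAR MATRIX INEQUALITIES WITH DEPENDENT PERTURBATIONS: LARGE DEVIATIONS AND A CHANCE-CONSTRAINED MATRIX CUBE THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheung, So and Wang bounded the upper tail of a sum $\sum_i\xi_iA_i$ of $d\times d$ symmetric matrices with dependent, light-tailed coefficients by splitting it into independent parts with scalar weights. We show that the weights may be positive definite matrices. Their bound then holds, with the same hypotheses and constants, when its scale parameter is replaced by the value of a semidefinite program. This value is never larger than theirs and can be polynomially smaller. The new bound also applies when the coefficients are arbitrary functions of shared independent factors, in which case no two of them need be independent. We prove a converse when the dependence is described by a partition into independent sets or by one system of factors. If every $A_i$ has rank at most $r$, some admissible Gaussian law exceeds a constant multiple of the new parameter divided by $\sqrt r$, with constant probability. As an application, we obtain a safe tractable approximation of chance-constrained linear matrix inequalities. In the setting of the converse, for subgaussian perturbations, a strictly feasible nominal constraint and risk level $\epsilon\le1/8$, it is tight within the factor $4\sqrt{(r+1)\ln(d/\epsilon)}$.

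**Key words.** linear matrix inequalities, large deviation bounds, chance-constrained programming, Finner's inequality, matrix cube theorem

**AMS subject classifications.** 60B20, 60F10, 90C15, 90C22

## 1. Introduction

The data of a semidefinite program are often uncertain, and the joint law of the errors is seldom known. A standard model for this situation is the chance constraint

$$\inf_{\mathbb P\in\mathscr P}\ \Pr_{\xi\sim\mathbb P}\Big(A_0(x)+\sum_{i=1}^m\xi_iA_i(x)\preceq\mathbf 0\Big)\ge1-\epsilon.\tag{1.1}$$

Here $A_0,\dots,A_m$ are affine maps from $\mathbb R^n$ to the space $\mathcal S^d$ of real symmetric $d\times d$ matrices, $\epsilon\in(0,1)$, and $\mathscr P$ contains the laws consistent with what is known about $\xi$. Since (1.1) is hard to handle directly, one seeks a *safe tractable approximation*, that is, an efficiently solvable system of constraints that implies it. Such a system usually comes from a tail bound for $S=\sum_i\xi_iA_i$.

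Cheung, So and Wang [8] considered the case where the dependence is known only through a list of subsets of mutually independent variables. Suppose that $\mathbb E[\exp(\theta\xi_i)]\le\exp(\theta^2v_i^2)$ for $|\theta|<\bar\theta_i$, and put $\Gamma=\min_i\bar\theta_iv_i$. Let $\{(\mathcal A_j,w_j)\}_j$ be an *exact proper fractional cover*: each $\mathcal A_j$ indexes mutually independent variables, $w_j>0$, and $\sum_{j:i\in\mathcal A_j}w_j=1$ for every $i$. Their main theorem [8, Theorem 3.2] states that

$$\Pr(S\not\preceq tI)\le\begin{cases}d\cdot\exp\big(-t^2/(4T^2)\big)&\text{for }0<t<2\Gamma T,\\[2pt] d\cdot\exp\big(-\Gamma t/T+\Gamma^2\big)&\text{for }t\ge2\Gamma T,\end{cases}\tag{1.2}$$

where $T$ equals

$$T_{\rm CSW}=\sum_jw_j\Big\|\sum_{i\in\mathcal A_j}v_i^2A_i^2\Big\|^{1/2}.\tag{1.3}$$

Formula (1.3) adds the norms of the parts, even when the parts act in different directions. Its authors reduce the resulting loss by a local search over preconditioners, and they ask how conservative their approximations are. In this paper we replace (1.3) by a smaller parameter and determine, for two basic classes of dependence structures, how far the new parameter can be from the truth.

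### 1.1. Related Work

For $d=1$, fractional covers were used by Janson [12]. Functions of shared independent variables are treated by Finner's inequality [9] and by the read-$k$ bounds of Gavinsky et al. [10].

For $d>1$ and independent perturbations, safe approximations of (1.1) were given by Ben-Tal and Nemirovski [5] and So [19]. The standard tail bounds are those of Tropp [21]. Bandeira, Boedihardjo and van Handel [2] and Brailovskaya and van Handel [7] remove the dimensional factor for sufficiently noncommutative sums; we do not pursue that direction. Matrix inequalities for dependent summands are known under mixing conditions [3, 22], Dobrushin conditions [18] and negative dependence [1]. None of these conditions follows from a list of independence relations. Paulin [17] applies fractional covers to norms of matrices with locally dependent entries.

Two further bounds can be assembled from known results. First, when $\Gamma=\infty$, the scalar inequalities of [9, 12] and Talagrand's subgaussian comparison theorem [20] give matrix bounds with *scalar* weights, up to unspecified constants. Section 6 shows that scalar weights can lose a power of $d$. Second, one can apply a bound for independent sums to each of $s$ parts, with its own preconditioner, and take a union bound. This replaces $d$ by $sd$, and it makes no use of overlapping factors.

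Our parameter contains two known formulas as special cases: Lehner's formula for the norm of a free semicircular sum [14] (see [13] for its use in semidefinite programming) and the matrix cube relaxation of Ben-Tal and Nemirovski [4]. Our converse borrows from [4] the idea of rounding a dual solution with a Gaussian vector. Our upper bound rests on Hansen's extension [11] of Lieb's concavity theorem and on monotonicity of quantum relative entropy [15], in the dual form studied by Berta, Sutter and Walter [6].

### 1.2. Our Contributions

We define a parameter $T_{\rm mc}$, the value of a semidefinite program over covers with matrix weights, and prove the following.

1. Under the hypotheses of [8], inequality (1.2) holds with $T=T_{\rm mc}\le T_{\rm CSW}$. In particular, the fractional chromatic number in [8, Corollary 3.4] can be replaced by its square root. The inequality also holds for functions of shared independent factors (Theorem 3.1 and Corollary 3.5). The main tool is a Finner inequality with matrix weights (Proposition 3.3).

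2. One system of linear matrix inequalities safely approximates (1.1). It accepts every point accepted by the approximations in [8] for any fractional cover from the given list and any preconditioner (Theorem 4.1).

3. Suppose that the dependence is described by a partition into independent sets, by one system of factors, or by several such systems on disjoint index sets. If the $A_i$ have rank at most $r$, then some admissible Gaussian law has $\lambda_{\max}(S)$ of order at least $T_{\rm mc}/\sqrt r$ with constant probability (Theorem 5.1). This gives a bound on the conservatism of our approximation that does not depend on the number of perturbations, parts or factors (Theorem 5.2). The order $\sqrt r$ cannot be improved, and the converse fails for general overlapping lists.

For example, let the entries of a symmetric matrix $S$ be mean-zero, $[-1,1]$-valued functions of independent factors, where each factor affects at most $k$ entries in any row. We obtain $\Pr(\lambda_{\max}(S)>t)\le d\exp(-t^2/(2kd))$. For $k=2$ this gives the correct worst-case order $\sqrt{d\ln d}$, whereas scalar weights can give nothing below order $d$.

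### 1.3. Outline of the Paper

Section 2 introduces matrix covers, and Section 3 proves the large deviation bound. Section 4 derives the safe approximation, whose conservatism is analyzed in Section 5. Section 6 contains two examples, and Section 7 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_*$ for the nuclear norm and $\|\cdot\|_2$ for the Euclidean norm. Let $\mathcal A=\{1,\dots,m\}$.

A mean-zero random variable $\xi$ satisfies *condition (M) with parameters* $(\bar\theta,v)$, where $\bar\theta\in(0,\infty]$ and $v>0$, if $\mathbb E[\exp(\theta\xi)]\le\exp(\theta^2v^2)$ for $|\theta|<\bar\theta$. By diagonalization, this is equivalent to the matrix condition (M) of [8]. Given parameters $(\bar\theta_i,v_i)$ for $\xi_i$, we set

$$\eta_i=\xi_i/v_i,\qquad B_i=v_iA_i,\qquad \Gamma=\min_i\bar\theta_iv_i .$$

Thus $S=\sum_i\eta_iB_i$. Diagonalizing $Z$ shows that

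$$\log\mathbb E[\exp(\eta_iZ)]\preceq Z^2\qquad\text{for all }Z\in\mathcal S^d\text{ with }\|Z\|<\Gamma.\tag{2.1}$$

Next, we specify the available information about dependence.

**Definition 2.1.** A *layer* is a pair $(\mathcal A_j,\mathcal K_j)$, where $\emptyset\ne\mathcal A_j\subset\mathcal A$ and $\mathcal K_j$ is a family of nonempty sets with union $\mathcal A_j$. The vector $\xi$ *obeys* the layer if there are mutually independent random elements $\{\zeta_{jK}:K\in\mathcal K_j\}$, called *factors*, such that each $\xi_i$ with $i\in\mathcal A_j$ is a measurable function of $\{\zeta_{jK}:K\ni i\}$.

A *description* $\mathcal D$ is a list of $s$ layers with $\bigcup_j\mathcal A_j=\mathcal A$, and $\xi$ obeys $\mathcal D$ if it obeys each layer. We call $\mathcal D$ *disjoint* if the sets $\mathcal A_j$ are pairwise disjoint.

Thus $K$ is the set of variables that the factor $\zeta_{jK}$ may affect. Nothing is assumed about the joint law of factors from different layers. When $\mathcal K_j$ consists of singletons, the layer says exactly that $\{\xi_i:i\in\mathcal A_j\}$ are mutually independent. We call such a layer an *independence relation*. The setting of [8] is the case where all layers are of this kind.

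**Definition 2.2.** A *matrix cover* of $(B_1,\dots,B_m)$ for $\mathcal D$ consists of matrices $B_{ij}\in\mathcal S^d$ and $P_{ij},P_j\succ\mathbf 0$, for $1\le j\le s$ and $i\in\mathcal A_j$, such that

$$\sum_{j:i\in\mathcal A_j}B_{ij}=B_i\quad(i\in\mathcal A),\qquad\sum_{i\in K}P_{ij}\preceq P_j\quad(K\in\mathcal K_j).$$

The cover is *regular* if $-P_{ij}\preceq B_{ij}\preceq P_{ij}$ for all $i,j$. We put

$$P=\sum_jP_j,\qquad Q=\sum_j\sum_{i\in\mathcal A_j}B_{ij}P_{ij}^{-1}B_{ij},\qquad T_{\rm mc}=\frac12\inf\|P+Q\|,\tag{2.2}$$

where the infimum is over all matrix covers.

**Remarks.**

1. Multiplying all $P_{ij}$ and $P_j$ by $c>0$ turns $(P,Q)$ into $(cP,Q/c)$. Hence every cover satisfies
$$T_{\rm mc}\le\sqrt{\|P\|\,\|Q\|}.\tag{2.3}$$
2. Let $Y\succ\mathbf 0$. Applying $X\mapsto YXY$ to all matrices of a cover gives a cover of $(YB_iY)_i$, and $(P,Q)$ becomes $(YPY,YQY)$.
3. If all variables are independent, then $2T_{\rm mc}=\inf_{P\succ\mathbf 0}\|P+\sum_iB_iP^{-1}B_i\|$, which is Lehner's formula [14]. If each layer contains a single variable, then $T_{\rm mc}=\inf\{\|\sum_iY_i\|:Y_i\succeq\pm B_i\}$, which is the matrix cube relaxation [4]. These identifications are not used in the proofs.

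## 3. Large Deviations of Sums of Dependent Random Matrices

### 3.1. The Trace Exponential and Relative Entropy

We use the following two published results.

**Fact 3.1** (Hansen [11, Corollary 3.3]). *Let $H\in\mathcal S^d$, and let $C_1,\dots,C_k\in\mathbb R^{d\times d}$ satisfy $\sum_iC_i^TC_i\preceq I$. Then*

$$(Y_1,\dots,Y_k)\mapsto\operatorname{tr}\exp\Big(H+\sum_iC_i^T(\log Y_i)C_i\Big)$$

*is jointly concave on tuples of positive definite matrices.*

**Fact 3.2** (Klein's inequality and monotonicity of relative entropy [15]). *For $X,Y\succ\mathbf 0$, let $\mathrm D(X\|Y)=\operatorname{tr}X(\log X-\log Y)$. Then $\mathrm D(X\|Y)\ge\operatorname{tr}X-\operatorname{tr}Y$. Moreover, if $G_1,\dots,G_s\succ\mathbf 0$ and $\sum_jG_j^2=I$, then*

$$\sum_j\mathrm D(G_jXG_j\,\|\,G_jYG_j)\le\mathrm D(X\|Y).$$

The last inequality is monotonicity under the completely positive, trace preserving map $X\mapsto\bigoplus_jG_jXG_j$. We also use the standard facts that $\operatorname{tr}\exp$ and the matrix square root are monotone in the semidefinite order.

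### 3.2. Main Theorem

**Theorem 3.1.** *Let $\xi_1,\dots,\xi_m$ satisfy condition (M) with parameters $(\bar\theta_i,v_i)$ and obey a description $\mathcal D$. Let $A_1,\dots,A_m\in\mathcal S^d$, and let $T_{\rm mc}$ be given by (2.2) with $B_i=v_iA_i$. Then, for every $T>0$ with $T\ge T_{\rm mc}$,*

$$\Pr\Big(\sum_{i=1}^m\xi_iA_i\not\preceq tI\Big)\le\begin{cases}d\cdot\exp\Big(-\dfrac{t^2}{4T^2}\Big)&\text{for }0<t<2\Gamma T,\\[8pt] d\cdot\exp\Big(-\dfrac{\Gamma t}{T}+\Gamma^2\Big)&\text{for }t\ge2\Gamma T.\end{cases}$$

The proof uses three propositions. The first takes the place of Jensen's inequality in Janson's argument. It is an instance of the duality in [6], and we include its short proof.

**Proposition 3.2.** *Let $H\in\mathcal S^d$, let $G_j\succ\mathbf 0$ satisfy $\sum_jG_j^2=I$, and set $H_j=\log(G_je^HG_j)$. Then $\sum_j\operatorname{tr}e^{H_j}=\operatorname{tr}e^H$, and for all $Z_1,\dots,Z_s\in\mathcal S^d$,*

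$$\operatorname{tr}\exp\Big(H+\sum_jG_jZ_jG_j\Big)\le\sum_j\operatorname{tr}\exp(H_j+Z_j).$$

*Proof.* The identity follows from $\sum_jG_j^2=I$. Let $W=\exp(H+\sum_jG_jZ_jG_j)$ and $W_j=G_jWG_j$. By Fact 3.2,

$$\sum_j\mathrm D(W_j\|e^{H_j})\le\mathrm D(W\|e^H)=\sum_j\operatorname{tr}(W_jZ_j).$$

This says that $\sum_j\mathrm D(W_j\|e^{H_j+Z_j})\le0$. Klein's inequality now gives $\operatorname{tr}W=\sum_j\operatorname{tr}W_j\le\sum_j\operatorname{tr}e^{H_j+Z_j}$. $\square$

The second proposition is a common matrix version of the inequalities of Finner and Janson.

**Proposition 3.3.** *For each $j$, let $\{\zeta_{jK}:K\in\mathcal K_j\}$ be mutually independent. For $i\in\mathcal A_j$, let $X_{ij}$ be an $\mathcal S^d$-valued measurable function of $\{\zeta_{jK}:K\ni i\}$ with $\mathbb E[\operatorname{tr}e^{X_{ij}}]<\infty$. Suppose that $C_{ij}\in\mathbb R^{d\times d}$ and $G_j\succ\mathbf 0$ satisfy*

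$$\sum_{i\in K}C_{ij}^TC_{ij}\preceq G_j^2\quad(K\in\mathcal K_j),\qquad\sum_jG_j^2=I.$$

*Then, for every $H\in\mathcal S^d$,*

$$\mathbb E\Big[\operatorname{tr}\exp\Big(H+\sum_{i,j}C_{ij}^TX_{ij}C_{ij}\Big)\Big]\le\operatorname{tr}\exp\Big(H+\sum_{i,j}C_{ij}^T\big(\log\mathbb E[e^{X_{ij}}]\big)C_{ij}\Big).\tag{3.1}$$

*Proof.* First let $s=1$, so that $G_1=I$, and drop the index $j$. As in Finner's proof, we integrate out one factor at a time. Enumerate $\mathcal K$ as $K_1,\dots,K_N$, and let $\mathcal F_l$ be the $\sigma$-field generated by $\zeta_{K_1},\dots,\zeta_{K_l}$. For $0\le l\le N$, put

$$Y_i^l=\mathbb E[e^{X_i}\mid\mathcal F_l],\qquad F_l=\operatorname{tr}\exp\Big(H+\sum_iC_i^T(\log Y_i^l)C_i\Big).$$

The two sides of (3.1) are $\mathbb E[F_N]$ and $F_0$.

If $i\notin K_l$, then $\zeta_{K_l}$ is independent of the $\sigma$-field generated by $X_i$ and $\mathcal F_{l-1}$, so $Y_i^l=Y_i^{l-1}$. Conditionally on $\mathcal F_{l-1}$, these terms are constant and can be absorbed into $H$. Since $\sum_{i\in K_l}C_i^TC_i\preceq I$, Fact 3.1 shows that $F_l$ is a concave function of the remaining tuple $(Y_i^l)_{i\in K_l}$. The conditional mean of this tuple is $(Y_i^{l-1})_{i\in K_l}$. Jensen's inequality therefore gives $\mathbb E[F_l\mid\mathcal F_{l-1}]\le F_{l-1}$, and hence $\mathbb E[F_N]\le F_0$.

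Now let $s$ be arbitrary. Define $\Lambda_{ij}=\log\mathbb E[e^{X_{ij}}]$, $\hat C_{ij}=C_{ij}G_j^{-1}$ and

$$H'=H+\sum_{i,j}C_{ij}^T\Lambda_{ij}C_{ij},\qquad Z_j=\sum_{i\in\mathcal A_j}\hat C_{ij}^T(X_{ij}-\Lambda_{ij})\hat C_{ij}.$$

Let $H_j'=\log(G_je^{H'}G_j)$, which is deterministic. Since $\sum_{i\in K}\hat C_{ij}^T\hat C_{ij}\preceq I$ for $K\in\mathcal K_j$, the single-layer case gives $\mathbb E[\operatorname{tr}\exp(H_j'+Z_j)]\le\operatorname{tr}e^{H_j'}$. By Proposition 3.2,

$$\mathbb E\Big[\operatorname{tr}\exp\Big(H'+\sum_jG_jZ_jG_j\Big)\Big]\le\sum_j\operatorname{tr}e^{H_j'}=\operatorname{tr}e^{H'}.$$

This is (3.1). $\square$

Condition (M) controls the moment generating function only on an interval, so we can use only regular covers. The third proposition shows that this restriction costs nothing. Let $\mathcal R=\{R\succ\mathbf 0:\operatorname{tr}R=1\}$, and for $R\in\mathcal R$ put

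$$T(R)=\tfrac12\inf\operatorname{tr}R(P+Q),$$

where the infimum is over all matrix covers.

**Proposition 3.4.** *The following hold.*

*(a) $T_{\rm mc}=\sup_{R\in\mathcal R}T(R)$.*

*(b) For all $\alpha,\beta>0$, the infimum of $\|\alpha P+\beta Q\|$ over regular covers is at most $(\alpha+\beta)T_{\rm mc}$.*

*Proof.* Both the covers and the regular covers form nonempty convex sets. The map $(B,X)\mapsto BX^{-1}B$ is jointly matrix convex for $X\succ\mathbf 0$, by the Schur complement. Hence $F=\alpha P+\beta Q$ is a matrix convex, positive semidefinite function of the cover. We claim that, over either set,

$$\inf\|F\|=\sup_{R\in\mathcal R}\ \inf\operatorname{tr}(RF).\tag{3.2}$$

The inequality $\ge$ is clear. For the other direction, let $0<t<\inf\|F\|$. The convex set of matrices that dominate some value of $F$ does not contain $tI$. Separation gives $R_0\ne\mathbf 0$ with $\operatorname{tr}(R_0Y)\ge t\operatorname{tr}R_0$ for all $Y$ in this set. The set is closed under adding positive semidefinite matrices, so $R_0\succeq\mathbf 0$, and we may assume $\operatorname{tr}R_0=1$. For $\delta\in(0,1)$, the matrix $R=(1-\delta)R_0+\delta I/d$ lies in $\mathcal R$ and satisfies $\inf\operatorname{tr}(RF)\ge(1-\delta)t$. This proves (3.2), and (a) is the case $\alpha=\beta=1/2$.

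To prove (b), fix $R\in\mathcal R$ and a cover. For each pair $(i,j)$, write $B=B_{ij}$ and let $P_{ij}'$ minimize

$$f(X)=\operatorname{tr}R(X+BX^{-1}B)\qquad\text{over }X\succeq P_{ij}.$$

A minimizer exists because $f$ is continuous and coercive on this closed set. At $X=P_{ij}'$, the derivative of $f$ is nonnegative in every positive semidefinite direction. Hence $R-X^{-1}BRBX^{-1}\succeq\mathbf 0$, which is equivalent to

$$(R^{1/2}BR^{1/2})^2\preceq(R^{1/2}XR^{1/2})^2.$$

Taking square roots gives $\pm R^{1/2}BR^{1/2}\preceq R^{1/2}XR^{1/2}$, that is, $\pm B_{ij}\preceq P_{ij}'$. Set $P_j'=P_j+\sum_{i\in\mathcal A_j}(P_{ij}'-P_{ij})$. We obtain a regular cover, and $\operatorname{tr}R(P+Q)$ has changed by the sum of the differences $f(P_{ij}')-f(P_{ij})\le0$.

Consequently, there is a sequence of regular covers for which $p=\operatorname{tr}(RP)$ and $q=\operatorname{tr}(RQ)$ satisfy $p+q\to2T(R)$. By rescaling as in (2.3), every cover satisfies $pq\ge T(R)^2$. Thus $(p-q)^2=(p+q)^2-4pq\to0$, and both $p$ and $q$ tend to $T(R)$. It follows that, over regular covers,

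$$\inf\operatorname{tr}(RF)\le(\alpha+\beta)T(R)\le(\alpha+\beta)T_{\rm mc}.$$

Now apply (3.2). $\square$

*Proof of Theorem 3.1.* Fix $u\in(0,\Gamma)$ and a regular cover. Let $Z_{ij}=P_{ij}^{-1/2}B_{ij}P_{ij}^{-1/2}$, so that $\|Z_{ij}\|\le1$. We apply Proposition 3.3 with

$$X_{ij}=u\eta_iZ_{ij},\quad C_{ij}=P_{ij}^{1/2}P^{-1/2},\quad G_j^2=P^{-1/2}P_jP^{-1/2},\quad H=-u^2P^{-1/2}QP^{-1/2}.$$

Its hypotheses follow from Definition 2.2 and condition (M). We have $\sum_{i,j}C_{ij}^TX_{ij}C_{ij}=uP^{-1/2}SP^{-1/2}$, and (2.1) gives

$$\sum_{i,j}C_{ij}^T\big(\log\mathbb E[e^{X_{ij}}]\big)C_{ij}\preceq u^2\sum_{i,j}C_{ij}^TZ_{ij}^2C_{ij}=-H.$$

Therefore $\mathbb E[\operatorname{tr}\exp(P^{-1/2}(uS-u^2Q)P^{-1/2})]\le d$. By Markov's inequality, for every $\ell>0$,

$$\Pr\Big(S\not\preceq\frac\ell uP+uQ\Big)\le d\,e^{-\ell}.\tag{3.3}$$

Suppose first that $T>T_{\rm mc}$, and let $\ell=ut/T-u^2$. If $\ell>0$, apply Proposition 3.4(b) with $\alpha=\ell/u$ and $\beta=u$. Since $\alpha+\beta=t/T$, there is a regular cover with $(\ell/u)P+uQ\preceq tI$. Then (3.3) yields

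$$\Pr(S\not\preceq tI)\le d\cdot\exp(-ut/T+u^2).\tag{3.4}$$

If $\ell\le0$, then (3.4) is trivial. By continuity, (3.4) also holds for $T=T_{\rm mc}>0$. Finally, take $u=t/(2T)$ if $t<2\Gamma T$, and let $u\uparrow\Gamma$ otherwise. $\square$

Simple choices of the cover recover and strengthen the earlier bounds.

**Corollary 3.5.** *Let $\xi_1,\dots,\xi_m$ satisfy condition (M), and put $V=\sum_iv_i^2A_i^2$.*

*(a) If $\{(\mathcal A_j,w_j)\}_j$ is an exact proper fractional cover and $\mathcal D$ lists the sets $\mathcal A_j$ as independence relations, then*

$$T_{\rm mc}\le\min\Big\{T_{\rm CSW},\ \Big(\|V\|\sum_jw_j\Big)^{1/2}\Big\}.$$

*In particular, if the variables have a dependence graph with fractional chromatic number $\chi^*$, then (1.2) holds with $T=\sqrt{\chi^*\|V\|}$.*

*(b) If $\mathcal D$ is one layer in which each factor affects at most $k$ variables, then $T_{\rm mc}\le\sqrt{k\|V\|}$.*

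*Proof.* For (a), take $B_{ij}=w_jB_i$ and $P_{ij}=P_j=w_jy_jI$ with $y_j>0$. With $V_j=\sum_{i\in\mathcal A_j}B_i^2$, we have

$$P=\sum_jw_jy_jI,\qquad Q=\sum_j\frac{w_j}{y_j}V_j.$$

Letting $y_j\downarrow\|V_j\|^{1/2}$ gives $T_{\rm mc}\le T_{\rm CSW}$. Taking $y_j=1$ gives $Q=V$, and (2.3) yields the second bound. An optimal fractional coloring has $\sum_jw_j=\chi^*$. For (b), take $P_{i1}=I$ and $P_1=kI$ in (2.3). $\square$

**Remarks.**

1. The corresponding value in [8, Corollary 3.4] is $T=\chi^*\sqrt{\|V\|}$.
2. Proposition 3.3 is not restricted to summands of the form $\xi_iA_i$. For any read-$k$ family of bounded random symmetric matrices, it gives
$$\mathbb E\Big[\operatorname{tr}\exp\sum_iX_i\Big]\le\operatorname{tr}\exp\Big(\frac1k\sum_i\log\mathbb E[e^{kX_i}]\Big).$$
For $k=1$ this is Tropp's subadditivity of matrix cumulant generating functions [21].

## 4. From Large Deviations to Safe Tractable Approximations

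### 4.1. General Results

From now on, $\mathscr P$ denotes the set of all laws that satisfy (M) with given parameters $(\bar\theta_i,v_i)$ and obey a given description $\mathcal D$. As in [8], let

$$\tau(\epsilon)=\begin{cases}2\sqrt{\ln(d/\epsilon)}&\text{if }\Gamma>\sqrt{\ln(d/\epsilon)},\\ \Gamma+\ln(d/\epsilon)/\Gamma&\text{otherwise.}\end{cases}$$

Consider the following system in $x\in\mathbb R^n$ and $B_{ij},P_{ij},Q_{ij},P_j\in\mathcal S^d$:

$$\begin{aligned}&A_0(x)+\frac{\tau(\epsilon)}2\Big(\sum_jP_j+\sum_{i,j}Q_{ij}\Big)\preceq\mathbf 0,\\ &\sum_{j:i\in\mathcal A_j}B_{ij}=v_iA_i(x)&&\text{for }i\in\mathcal A,\\ &\begin{bmatrix}P_{ij}&B_{ij}\\B_{ij}&Q_{ij}\end{bmatrix}\succeq\mathbf 0&&\text{for all }j\text{ and }i\in\mathcal A_j,\\ &\sum_{i\in K}P_{ij}\preceq P_j&&\text{for all }j\text{ and }K\in\mathcal K_j.\end{aligned}\tag{4.1}$$

Its size is polynomial in $n$, $d$ and the length of $\mathcal D$. We say that (4.1) *accepts* $x$ if $x$ extends to a solution.

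**Theorem 4.1.** *Let $\epsilon\in(0,1)$.*

*(a) Every $x$ accepted by (4.1) satisfies the chance constraint (1.1).*

*(b) Let $\{(\mathcal A_j,w_j)\}_j$ be an exact proper fractional cover by independence relations in $\mathcal D$. If $x$ is feasible for the approximation [8, (5.2)] with this cover and some preconditioner $U\succ\mathbf 0$, then (4.1) accepts $x$. The case $U=I$ is the approximation of [8, Theorem 4.1].*

*Proof.* Write $\tau=\tau(\epsilon)$, $B_i=v_iA_i(x)$ and $S=\sum_i\xi_iA_i(x)$.

(a) Take a solution of (4.1), and let $Y=-A_0(x)/\tau\succeq\mathbf 0$. For $\delta>0$, add $\delta I$ to each $P_{ij}$ and $m\delta I$ to each $P_j$. By the Schur complement, the result is a matrix cover with $P+Q\preceq2Y_\delta$, where $Y_\delta=Y+sm\delta I$. By Remark 2 in Section 2, the matrices $Y_\delta^{-1/2}B_iY_\delta^{-1/2}$ have $T_{\rm mc}\le1$. Theorem 3.1 with $T=1$ and $t=\tau$ gives $\Pr(S\not\preceq\tau Y_\delta)\le\epsilon$. As $\delta\downarrow0$, these events increase to $\{A_0(x)+S\not\preceq\mathbf 0\}$.

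(b) By the Schur complement, the system [8, (5.2)] asks for numbers $y_j\ge0$ such that

$$A_0(x)\preceq-\tau\sum_jw_jy_jU,\qquad\sum_{i\in\mathcal A_j}B_iU^{-1}B_i\preceq y_j^2U\quad\text{for all }j.$$

If $y_j>0$, set $B_{ij}=w_jB_i$, $P_{ij}=P_j=w_jy_jU$ and $Q_{ij}=(w_j/y_j)B_iU^{-1}B_i$. Then $\sum_iQ_{ij}\preceq w_jy_jU$. If $y_j=0$, then $B_i=\mathbf 0$ for $i\in\mathcal A_j$, and we set all variables of that layer to zero. We do the same for layers not used by the cover. This solves (4.1). $\square$

The search over $(y,U)$ in [8, Section 5] is nonconvex and is carried out there by alternating minimization. By part (b), one convex problem does at least as well as its global optimum.

### 4.2. Application to Quadratically Perturbed Linear Matrix Inequalities

Let $\zeta_1,\dots,\zeta_N$ be independent with mean zero. Suppose that the perturbations are the terms $\zeta_a$, $\zeta_a\zeta_b$ $(a<b)$ and $\zeta_a^2-\mathbb E[\zeta_a^2]$, and that these satisfy (M). They obey a single layer, with one set $K_a$ for each $a$, consisting of the terms that involve $\zeta_a$. For this layer, (4.1) has $O(N^2)$ matrix variables.

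This one system is at least as good as the system for any list of independence relations $\mathcal A_j$ whose terms involve disjoint sets of variables. Such lists can be exponentially long, and they include the one in [8, Section 4.2]. Indeed, given a solution for such a list, take $\sum_jP_{ij}$ and $\sum_jQ_{ij}$ as the matrices of term $i$, and $\sum_jP_j$ as the matrix of the layer. The block inequalities in (4.1) add up. The last constraint holds because $|K_a\cap\mathcal A_j|\le1$.

## 5. Conservatism of the Proposed Approximations

We now prove a converse to Theorem 3.1 for disjoint descriptions. These include every partition into independent sets and every single system of factors.

**Theorem 5.1.** *Suppose that $\mathcal D$ is disjoint and that $\operatorname{rank}A_i\le r$ for all $i$, where $r\ge1$. For every $T\in(0,T_{\rm mc})$, there is a centered, jointly Gaussian vector $\xi$ that obeys $\mathcal D$, has $\mathbb E[\xi_i^2]=2v_i^2$, and satisfies*

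$$\big\|\mathbb E[S^2]\big\|>\frac{2T^2}{r+1},\qquad\Pr\Big(\lambda_{\max}(S)>\frac T{\sqrt{2(r+1)}}\Big)>\frac18.$$

*In particular, the law of $\xi$ belongs to $\mathscr P$.*

*Proof.* We construct the law from an optimal dual solution.

*Step 1: Duality.* By Proposition 3.4(a), there is an $R\in\mathcal R$ with $T(R)>T$. Put $\tilde B_i=R^{1/2}B_iR^{1/2}$. Since $\mathcal D$ is disjoint, every cover has $B_{ij}=B_i$. After conjugation by $R^{1/2}$, we thus have $2T(R)=\sum_j\mu_j$, where

$$\mu_j=\inf\Big\{\operatorname{tr}Y+\sum_{i\in\mathcal A_j}\operatorname{tr}(\tilde B_i^2X_i^{-1})\ :\ X_i\succ\mathbf 0,\ \ \sum_{i\in K}X_i\preceq Y\ \text{ for }K\in\mathcal K_j\Big\}.$$

This convex problem is strictly feasible and has a finite value. Hence there are multipliers $M_K\succeq\mathbf 0$, $K\in\mathcal K_j$, for which $\mu_j$ is the infimum of the Lagrangian over $X_i\succ\mathbf 0$ and $Y\in\mathcal S^d$. Finiteness of the infimum over $Y$ forces

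$$\sum_{K\in\mathcal K_j}M_K=I.\tag{5.1}$$

Writing $M_i=\sum_{K\ni i}M_K$, we obtain

$$\mu_j=\sum_{i\in\mathcal A_j}\ \inf_{X\succ\mathbf 0}\big\{\operatorname{tr}(M_iX)+\operatorname{tr}(\tilde B_i^2X^{-1})\big\}.$$

For $\delta>0$, let $M=M_i+\delta I$, $N=(M^{1/2}\tilde B_i^2M^{1/2}+\delta I)^{1/2}$ and $X=M^{-1/2}NM^{-1/2}$. Each of the two traces is then at most $\operatorname{tr}N$, which tends to $\|M_i^{1/2}\tilde B_i\|_*$ as $\delta\downarrow0$. Therefore

$$T<\sum_{i=1}^m\|M_i^{1/2}\tilde B_i\|_*.\tag{5.2}$$

*Step 2: Rounding.* Let $g$ be a standard Gaussian vector in $\mathbb R^d$. For any matrix $N$ of rank at most $r$, we claim that

$$\mathbb E\|Ng\|_2\ge\|N\|_*/\sqrt{r+1}.\tag{5.3}$$

The left side is a convex symmetric function of the $r$ singular values of $N$. It is therefore at least $\gamma_r\|N\|_*/r$, where $\gamma_r$ is the mean length of a standard Gaussian vector in $\mathbb R^r$. The identity $\gamma_r\gamma_{r+1}=r$ and the bound $\gamma_{r+1}\le\sqrt{r+1}$ give (5.3).

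Since $\mathbb E\|R^{1/2}g\|_2\le1$, inequalities (5.2) and (5.3) show that some realization of $g$ satisfies

$$\sum_i\|M_i^{1/2}\tilde B_ig\|_2>\frac T{\sqrt{r+1}}\,\|R^{1/2}g\|_2.$$

Fix this $g$, which is nonzero. Set $y=R^{1/2}g/\|R^{1/2}g\|_2$, $b_i=R^{1/2}B_iy$ and $c_i=\|M_i^{1/2}b_i\|_2$. Then $\|y\|_2=1$ and

$$\sum_ic_i>T/\sqrt{r+1}.\tag{5.4}$$

*Step 3: The law.* Let $z\sim N(0,I)$ and $z_K'\sim N(0,M_K)$, for $K\in\bigcup_j\mathcal K_j$, all be independent. For $K\in\mathcal K_j$, define

$$z_K=z_K'+M_K\Big(z-\sum_{L\in\mathcal K_j}z_L'\Big).$$

By (5.1), the vector in parentheses has covariance $2I$. Hence, for $K,L\in\mathcal K_j$,

$$\mathbb E[z_Kz_L^T]=\mathbf 1_{\{K=L\}}M_K-2M_KM_L+2M_KM_L=\mathbf 1_{\{K=L\}}M_K,\qquad\mathbb E[z_Kz^T]=M_K.$$

Thus the $z_K$ are independent within each layer. If $c_i>0$, put

$$\eta_i=\frac{\sqrt2}{c_i}\,b_i^T\sum_{K\ni i}z_K.$$

If $c_i=0$, let $\eta_i$ be a new independent $N(0,2)$ variable, and include it in one factor whose set contains $i$. The vector with entries $\xi_i=v_i\eta_i$ is jointly Gaussian and obeys $\mathcal D$. Its variances are $2v_i^2$, so it satisfies (M). In both cases, $\mathbb E[\eta_i\,z^Tb_i]=\sqrt2\,c_i$.

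Let $\sigma^2=\mathbb E\|Sy\|_2^2$. Since $\mathbb E\|R^{1/2}z\|_2^2=1$, the Cauchy–Schwarz inequality and (5.4) give

$$\sigma\ge\mathbb E\big[(R^{1/2}z)^TSy\big]=\sqrt2\sum_ic_i>T\sqrt{2/(r+1)}.$$

This proves the first assertion.

*Step 4: The probability.* Since $Sy$ is a centered Gaussian vector, $\|Sy\|_2^2/\sigma^2$ is distributed as $\sum_l\lambda_lg_l^2$, with $\lambda_l\ge0$, $\sum_l\lambda_l=1$ and independent standard Gaussians $g_l$. Hence

$$\Pr\big(\|Sy\|_2\le\sigma/2\big)\le e^{3/8}\,\mathbb E\Big[\exp\Big(-\frac32\sum_l\lambda_lg_l^2\Big)\Big]=e^{3/8}\prod_l(1+3\lambda_l)^{-1/2}\le\frac{e^{3/8}}2<\frac34.$$

So $\Pr(\|S\|>\sigma/2)>1/4$. As $S$ and $-S$ have the same law, the second assertion follows. $\square$

The result is an analogue of the matrix cube theorem [4] for chance constraints.

**Theorem 5.2.** *Let $\mathcal D$ be disjoint and let $\epsilon\in(0,1/8]$. Suppose that $A_0(x)\prec\mathbf 0$ and $\operatorname{rank}A_i(x)\le r$ for $i=1,\dots,m$, where $r\ge1$. Put $\kappa=2\sqrt{r+1}\,\tau(\epsilon)$. If*

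$$\inf_{\mathbb P\in\mathscr P}\ \Pr_{\xi\sim\mathbb P}\Big(A_0(x)+\kappa\sum_{i=1}^m\xi_iA_i(x)\preceq\mathbf 0\Big)\ge1-\epsilon,\tag{5.5}$$

*then (4.1) accepts $x$. For subgaussian perturbations $(\Gamma=\infty)$, we have $\kappa=4\sqrt{(r+1)\ln(d/\epsilon)}$.*

*Proof.* Let $Y=-A_0(x)/\tau(\epsilon)$, and compute $T_{\rm mc}$ for the matrices $\hat A_i=Y^{-1/2}A_i(x)Y^{-1/2}$. If $T_{\rm mc}<1$, conjugating a suitable cover by $Y^{1/2}$ gives a cover with $P+Q\preceq2Y$. Taking $Q_{ij}=B_{ij}P_{ij}^{-1}B_{ij}$ then solves (4.1).

Otherwise, Theorem 5.1 applies with $T=1/\sqrt2$. It gives a law in $\mathscr P$ under which $\lambda_{\max}(\sum_i\xi_i\hat A_i)>\tau(\epsilon)/\kappa$ with probability greater than $1/8$. On this event $A_0(x)+\kappa\sum_i\xi_iA_i(x)\not\preceq\mathbf 0$, which contradicts (5.5). $\square$

**Remarks.**

1. *The order $\sqrt r$ in Theorem 5.1 is optimal.* Let $d=r$ be a power of two, and let $B_1,\dots,B_m$ be the $m=d(d+1)/2$ real symmetric tensor products of Pauli matrices. They satisfy $B_i^2=I$ and $\operatorname{tr}(B_iB_l)=0$ for $i\ne l$. Give each variable its own layer. Since $\operatorname{tr}(X+X^{-1})\ge2d$ for $X\succ\mathbf 0$, we have $T_{\rm mc}\ge m$. On the other hand, (M) implies $\mathbb E[\eta_i^2]\le2$, so every law in $\mathscr P$ satisfies
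$$\mathbb E\|S\|^2\le\mathbb E[\operatorname{tr}S^2]\le2dm\le\frac{4T_{\rm mc}^2}{r+1}.$$

2. *Disjointness cannot simply be dropped.* Let $d=1$ and $B_i=1$, and list all pairs as independence relations. Then $T_{\rm mc}\ge m/\sqrt2$, whereas $\mathbb E[S^2]\le2m$.

3. The converse concerns the whole class $\mathscr P$. If more is known, such as the explicit monomials in Section 4.2, better bounds may be available.

## 6. Examples

In both examples, the perturbations are the entries of a symmetric matrix. An index is a position $\{a,b\}$, with $A_{ab}=e_ae_b^T+e_be_a^T$ for $a\ne b$ and $A_{aa}=e_ae_a^T$. The matrix $\Pi_{ab}=A_{ab}^2$ is the projection onto the span of $e_a$ and $e_b$. Since $r=2$, Theorem 5.1 applies with an absolute constant. By *scalar weights* we mean covers in which every $P_{ij}$ is a multiple of $I$.

**A. A list of independence relations.** Identify the rows with the $d=q^2+q+1$ points of a projective plane of order $q$. Each off-diagonal position lies in exactly one of the $d$ lines. Let the diagonal be zero and $v_{ab}=1$, and assume only that the entries within each line are independent. If $\Pi_j$ is the coordinate projection of line $j$, then

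$$\sum_{i\in\mathcal A_j}B_i^2=q\Pi_j,\qquad\sum_j\Pi_j=(q+1)I.$$

For this partition, $T_{\rm CSW}=d\sqrt q$, which has order $d^{5/4}$. With scalar weights, let $p_j$ be the largest weight in layer $j$. Then

$$\frac1d\operatorname{tr}(P+Q)\ge\sum_j\Big(p_j+\frac{d-1}{d\,p_j}\Big)\ge2\sqrt{d(d-1)},$$

so scalar weights give a parameter of order at least $d$. In contrast, take $P_{ij}=P_j=\Pi_j+\delta I$ and let $\delta\downarrow0$ in (2.3). This gives $T_{\rm mc}\le(q+1)\sqrt q$, which has order $d^{3/4}$.

**B. Factors with bounded influence on each row.**

**Corollary 6.1.** *Let $S$ be a symmetric $d\times d$ matrix whose entries are mean-zero, $[-1,1]$-valued functions of finitely many independent factors. Suppose that each factor affects at most $k$ entries in any row. Then, for all $t>0$,*

$$\Pr(\lambda_{\max}(S)>t)\le d\cdot\exp\Big(-\frac{t^2}{2kd}\Big).$$

*Proof.* After merging factors that affect the same positions, the entries obey a single layer. By Hoeffding's lemma, they satisfy (M) with parameters $(\infty,1/\sqrt2)$. The hypothesis says that $\sum_{\{a,b\}\in K}\Pi_{ab}\preceq kI$ for each factor. Give position $\{a,b\}$ the weight $\Pi_{ab}+\delta I$, and let $P_1=(k+m\delta)I$. Then

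$$Q\preceq\frac12\sum_{a\le b}\Pi_{ab}=\frac d2I.$$

Letting $\delta\downarrow0$ in (2.3) gives $T_{\rm mc}\le\sqrt{kd/2}$, and Theorem 3.1 completes the proof. $\square$

Neither the total number of entries affected by a factor nor the number of factors per entry appears in this bound. For $k=2$, consider the layer with one factor for every set of positions that meets each row at most twice. No two entries are then guaranteed to be independent, so (1.3) applies only with singletons and has order $d^2$.

Scalar weights $p_iI$ also fall short. The $d$ diagonals are among the factor sets, so $P_1\succeq d^{-1}\sum_ip_iI$. Hence

$$\frac1d\operatorname{tr}(P+Q)\ge\frac1d\sum_i\Big(p_i+\frac1{2p_i}\Big)\ge\frac{d+1}{\sqrt2},$$

and the resulting parameter has order at least $d$. Corollary 6.1, applied to $S$ and $-S$, gives $\mathbb E\|S\|=O(\sqrt{d\ln d})$ for $d\ge2$. This order is attained by the symmetric Toeplitz matrix with independent random signs on its diagonals [16], which obeys the layer.

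## 7. Conclusion

Allowing matrix weights in a fractional cover strengthens the large deviation bound of [8] without changing its hypotheses or constants. It also extends the bound to shared factors and makes the choice of weights and preconditioner a single convex problem. For disjoint descriptions and subgaussian perturbations, under the hypotheses of Theorem 5.2, the resulting approximation is tight within $O(\sqrt{r\ln(d/\epsilon)})$. Two questions remain open. The first is to find a tractable parameter with a matching lower bound for arbitrary overlapping lists. The second is to decide when the factor $d$ in Theorem 3.1 can be removed for shared factors, as was done for independent sums in [2, 7].
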